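# Krylov complexity bounds scrambling at any temperature on bounded-degree graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a local operator spreads in the Gibbs state of a quantum Hamiltonian. Parker, Cao, Avdoshkin, Scaffidi, and Altman showed that at infinite temperature the Lyapunov exponent satisfies $\lambda_L\le 2\alpha$, where $\alpha$ is the growth rate of the Lanczos coefficients of the two-point function. They conjectured the same inequality at finite temperature, where it would sharpen the chaos bound of Maldacena, Shenker, and Stanford.

We prove this conjecture at every fixed temperature for qubit Hamiltonians with few-body terms of bounded degree. The correlator is the regulated squared commutator averaged over sites, and $\alpha$ bounds the Lanczos growth of both operators in it. For an individual operator, we show that its total squared commutator with Gaussian-smeared probes is at most its Krylov complexity, up to a factor subexponential in time. We assume no factorization, decay of correlations, or thermalization.

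The main technical step is that spatially separated tests of thermal equilibrium have errors that multiply, at any temperature. This also gives a Bernstein–Markov inequality for these Gibbs states: a degree-$d$ operator has total influence at most $d\cdot n^{o(1)}$ with respect to smeared probes.

## 1 Introduction

Under the evolution $W(t)=e^{iHt}We^{-iHt}$, an operator on one qubit grows into an operator on many. We ask how fast this happens when $n$ qubits are in the Gibbs state $\rho=e^{-\beta H}/\operatorname{tr}e^{-\beta H}$. Operators are measured in the *Wightman norm*
$$\|O\|_\rho=\|\rho^{1/4}O\rho^{1/4}\|_F .$$
We consider the class of Hamiltonians studied in Hamiltonian learning.

**Definition 1.1.** A Hamiltonian $H=\sum_a\lambda_aE_a$ is *low-intersection* if $|\lambda_a|\le1$, each $E_a$ is Hermitian with norm at most $1$ and acts on at most $k$ qubits, and each qubit is acted on by at most $\mathfrak d$ terms. Here $k\ge2$ and $\mathfrak d\ge 1$ are constants. A *site operator* is a Hermitian operator of norm at most $1$ on one qubit.

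There are two standard measures of operator growth. The first is the *size*
$$\sum_j\|[W(t),V_j]\|_\rho^2,$$
where $V_j$ is a site operator on qubit $j$. The summands are the regulated squared commutators of [MSS16, Eq. (2)]. They are out-of-time-order four-point functions, and the exponential growth rate of their sum is the Lyapunov exponent $\lambda_L$.

The second measure is algebraic. Orthonormalizing $W,[H,W],[H,[H,W]],\dots$ in the Wightman inner product gives a basis $O_0,O_1,\dots$ in which $[H,\cdot]$ is tridiagonal. The off-diagonal entries $b_1,b_2,\dots$ are the *Lanczos coefficients*. The mean index of $W(t)$ in this basis is the *Krylov complexity* $K_W(t)$. Both depend only on the two-point function $\operatorname{tr}(\rho^{1/2}W\rho^{1/2}W(t))$. Chaotic systems are expected to have $b_d\approx\alpha d$ and $K_W(t)\approx e^{2\alpha t}$ [PCASA19].

**Motivation.** Krylov complexity is the typical degree of $W(t)$ as a polynomial in nested commutators, with errors weighted by the Gibbs state. Approximations of this type drive the algorithm of Bakshi, Liu, Moitra, and Tang [BLMT23], which learns $H$ from copies of $\rho$ at any constant temperature. They regard their approximation as a low-degree counterpart of the Lieb–Robinson bound, and they leave open whether their method yields a new locality statement for Gibbs states.

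Such a statement needs a step from degree to locality. At infinite temperature the step is immediate, because Pauli strings are orthogonal. At low temperature they are not. A degree-$d$ operator of Wightman norm $1$ can have operator norm exponential in $d$, so bounds in operator norm say little about it.

> **Question 1.** In a low-temperature Gibbs state, does an operator of low degree nearly commute with most local probes?

**Prior work.** The same step separates the infinite- and finite-temperature theories of operator growth. Parker, Cao, Avdoshkin, Scaffidi, and Altman [PCASA19] proved that size is bounded by Krylov complexity at $\beta=0$, and deduced $\lambda_L\le2\alpha$. For $\beta>0$ they stated this inequality as a conjecture [PCASA19, Eq. (63)]. Smoothly growing Lanczos coefficients satisfy $\alpha\le\pi/\beta$, so the conjecture refines the chaos bound $\lambda_L\le2\pi/\beta$. That bound was itself derived under a factorization assumption [MSS16].

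Avdoshkin and Dymarsky [AD20] used the conjecture to propose an improved chaos bound. Gu, Kitaev, and Zhang [GKZ22] derived it for large-$N$ systems from an ansatz with one dominant scrambling mode. To our knowledge it has not been proved at finite temperature for any general class of Hamiltonians; see [DKR25] for a recent discussion.

> **Question 2** ([PCASA19])**.** Does $\lambda_L\le2\alpha$ hold at finite temperature?

### 1.1 Our results

We answer Question 2 for low-intersection Hamiltonians, after averaging over sites.

**Theorem 1.2 (Lanczos growth bounds the Lyapunov exponent).** *Let $\beta,\alpha>0$ and $\gamma\ge0$. There is $C=C(k,\mathfrak d,\beta,\alpha,\gamma)$ such that the following holds for every low-intersection $H$ and every $t\ge2$. For each qubit $i$, let $W_i$ and $V_i$ be site operators on $i$. Suppose that the Lanczos coefficients of each of these operators satisfy $b_d\le\alpha d+\gamma$ for $1\le d\le e^{Ct}$. Then*
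$$S(t):=\frac1n\sum_{i,j}\|[W_i(t),V_j]\|_\rho^2\le\exp\Big(2\alpha t+\frac{Ct}{\log t}\Big).$$

Only finitely many Lanczos coefficients enter at a given time, so the bound passes to the thermodynamic limit. Consider a sequence of systems with $n\to\infty$ and with $k,\mathfrak d,\beta$ fixed, and set
$$\lambda_L=\limsup_{t\to\infty}\frac1t\log\limsup_{n\to\infty}S(t).$$
Let $\alpha$ be the infimum of the slopes $a>0$ with the following property: for some $\gamma$ and every $d$, all the $W_i$ and $V_i$ satisfy $b_d\le ad+\gamma$ once $n$ is large enough.

**Corollary 1.3.** *With these definitions, $\lambda_L\le2\alpha$.*

Our second theorem concerns a single operator and needs no hypothesis on its Lanczos coefficients. Instead, the probes are smeared over an arbitrarily short fixed time $\sigma>0$:
$$\widetilde V=\int f(u)V(u)\,du,\qquad f(u)=\frac{e^{-u^2/\sigma^2}}{\sigma\sqrt\pi}.$$
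We say that $H$ has *growth dimension $q$* if balls of radius $r$ in its interaction graph contain at most $c(1+r)^q$ qubits, for a constant $c$.

**Theorem 1.4 (Krylov complexity bounds size).** *Let $H$ be low-intersection and let $\beta,\sigma>0$. Let $W$ be a nonzero site operator, and let $V_j$ be a site operator on qubit $j$ for each $j$. For all $t\ge2$,*
$$\sum_j\|[W(t),\widetilde V_j]\|_\rho^2\le e^{Ct/\log t}\,\big(1+K_W(t)\big),$$
*where $C=C(k,\mathfrak d,\beta,\sigma)$. In growth dimension $q$, the prefactor can be replaced by $C(\log t)^{q+1}$, with $C$ also depending on $c$ and $q$.*

The same method answers Question 1 for smeared probes. An operator has *degree at most $d$* if it is a linear combination of Pauli strings of weight at most $d$. The strings need not be geometrically local.

**Theorem 1.5 (A thermal Bernstein–Markov inequality).** *Let $H,\beta,\sigma,V_j$ be as in Theorem 1.4, with $n\ge16$. Every operator $O$ of degree at most $d$, where $d\ge1$, satisfies*
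$$\sum_j\|[O,\widetilde V_j]\|_\rho^2\le d\cdot n^{C/\log\log n}\,\|O\|_\rho^2,$$
*where $C=C(k,\mathfrak d,\beta,\sigma)$. In growth dimension $q$, the factor $n^{C/\log\log n}$ can be replaced by $C(\log n)^{q+1}$, with $C$ also depending on $c$ and $q$.*

**Remark 1.6 (On temperature).** These theorems hold at every fixed $\beta$, including at critical points and in ordered or glassy phases. The temperature enters the constants, and enters the leading exponent only through $\alpha$. We do not optimize the dependence of $C$ on $\beta$.

**Remark 1.7 (On scope).** On a finite-dimensional lattice, size grows at most polynomially. Corollary 1.3 therefore has content on graphs of exponential growth, such as the sparse fast scramblers of [BGL19]. We do not treat fermions or all-to-all interactions, so the SYK model is not covered. In its large-$q$ limit, physics calculations give $\lambda_L=2\alpha$ at every temperature [PCASA19], which suggests that the constant $2$ is optimal. We do not know whether averaging and smearing can both be dropped. If a symmetry of $H$ permutes the pairs $(W_i,V_i)$ transitively, Theorem 1.2 already applies to each $W_i$.

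### 1.2 Technical overview

We view $\rho^{1/2}$ as a unit vector in the space of matrices, and we represent an operator $O$ by the vector $\Phi_O=\rho^{1/4}O\rho^{1/4}$.

**Turning commutators into tests.** The constraints of [BLMT23] say that a local operator can be moved from one side of $\rho$ to the other, at the price of evolving it in imaginary time. Applied to $\rho^{1/2}$, this gives a linear map $a_j$, supported near qubit $j$, with $a_j\rho^{1/2}\approx0$. Up to normalization, the same map sends $\Phi_O$ approximately to $\Phi_{[\widetilde V_j,O]}$. Size is thus the expected number of failed tests, $\mathcal N=\sum_ja_j^\dagger a_j$, in the state $\Phi_O$.

**Multiplying the errors.** For learning, it is enough that each test nearly passes. We need much more, because a degree-$d$ operator can amplify an event of probability exponentially small in $d$. We show that tests on disjoint balls satisfy
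$$\|a_{j_1}\cdots a_{j_s}\rho^{1/2}\|_F\le\eta^s,$$
where $\eta$ bounds the error of one test. The tests need not be independent. We write each error as an integral of a small operator inserted at an imaginary time. Insertions with disjoint supports can pass one another, and Hölder's inequality bounds their product.

**From degree to size.** A string of weight $d$ meets at most $d$ disjoint balls, and the remaining tests still multiply. Hence $\mathcal N$ has an exponential tail in the state of each string. This tail survives summation with exponentially large coefficients, because only the logarithm of the coefficients enters. Expanding $W(t)$ in the Lanczos basis then gives Theorem 1.4.

**Removing the smearing.** A probe at frequency $\omega$ costs a factor $e^{\beta|\omega|/2}$ in our bound, which prevents us from summing over frequencies. However, the component of $W$ at frequency $\nu$ has squared Wightman norm $O(e^{-\beta|\nu|/2})$. After averaging over sites, the two operators play symmetric roles. We always use the one of lower frequency as the probe, and the two factors cancel.

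### 1.3 Further related work

**Rigorous scrambling bounds.** Operator-norm and infinite-temperature bounds are surveyed in [CLY23]. Ma, Li, and Deng [MLD26] prove a scrambling time of at least $(1-\epsilon)\frac{\beta}{2\pi}\log n$ for the SYK model and random $k$-local spin systems, without real-time factorization. Vikram, Shou, and Galitski [VSG24] prove a speed limit for an entanglement-based notion of scrambling. These bounds do not compare size with Krylov complexity.

**Tools from earlier work.** Gaussian smearing and its behavior in imaginary time come from quantum Gibbs samplers [CKG23]. They have since been used for Markov properties and learning [CR25, CAN25]. Exact, nonlocal versions of the maps $a_j$ appear in [GKZ22, Eqs. (4.5)–(4.6)], and sums like $\mathcal N$ are the parent Hamiltonians of [CKG23]. The decay of local operators at high frequency is as in [AKL16]. Lemma 4.1 is a large-degree version of the variance lower bounds in [AAKS21, BLMT23, CAN25]. Lemma 5.2 is a weighted estimate of Combes–Thomas type.

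## 2 Background

Throughout, $C$ denotes a constant that may change from line to line. It depends only on the parameters listed in the theorem being proved, and never on $n$, $t$, or a frequency. We write $\|\cdot\|$ for the operator norm and $\Delta=k\mathfrak d$.

### 2.1 Linear algebra

Let $L=[H,\cdot]$, so that $O(t)=e^{itL}O$. The map $L$ is self-adjoint for the Wightman inner product $(A,B)_\rho=\operatorname{tr}(\Phi_A^\dagger\Phi_B)$. Hölder's inequality for Schatten norms gives
$$\|\rho^{u_0}X_1\rho^{u_1}\cdots X_s\rho^{u_s}\|_F\le\prod_{i=1}^s\|X_i\|\qquad\text{if }u_i\ge0\text{ and }\sum_iu_i=\tfrac12. \tag{1}$$
In particular, $\|O\|_\rho\le\|O\|$. We measure the complexity of an operator by the norm
$$\|Q\|_*=\inf\Big\{\sum_\ell e^{|\operatorname{supp}Q_\ell|/2}\|Q_\ell\|\;:\;Q=\sum_\ell Q_\ell\Big\}\ge\|Q\|.$$

### 2.2 Locality of the dynamics

Two qubits are adjacent if some term acts on both. Let $B(j,r)$ be the ball of radius $r$ around $j$, and let $\operatorname{vol}(r)=\max_j|B(j,r)|\le\Delta^r$.

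Suppose that $O$ is a sum of pieces on at most $u$ qubits each, whose norms total $w$. Then $LO$ is a sum of pieces on at most $u+k-1$ qubits each, whose norms total at most $2\mathfrak d uw$. For a site operator $V$, iterating gives
$$\|L^dV\|\le d!\,(2\Delta)^d,\qquad\text{and hence}\qquad\|e^{yL}V\|\le2\quad\text{for }|y|\le\frac1{4\Delta}. \tag{2}$$

**Fact 2.1 (Lieb–Robinson bound [LR72, HK06, Has10]).** *Let $V$ be a site operator on qubit $j$, evolved under $H$ or under any sum of a subset of its terms. For every $\mu>0$ and every operator $X$,*
$$\|[V(t),X]\|\le2\|X\|\exp\big(2\Delta e^\mu|t|-\mu\operatorname{dist}(j,\operatorname{supp}X)\big).$$

Take $\mu=1+\log\Delta$ and sum over distances. For a site operator $W$ on qubit $i$ and an integer $R\ge0$, we get
$$\sum_{j\notin B(i,R)}\|[W(t),V_j]\|\le2e^{2e\Delta^2|t|-R}. \tag{3}$$

### 2.3 Smeared operators

The component of $V$ near frequency $\omega\in\mathbb R$ is
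$$V^\omega=\int f(u)e^{-i\omega u}V(u)\,du=e^{-\sigma^2(L-\omega)^2/4}\,V .$$
Thus $V^0=\widetilde V$ and $V=\frac{\sigma}{2\sqrt\pi}\int V^\omega d\omega$. Shifting the contour in each eigenspace of $L$ gives, for real $y$,
$$e^{yL}V^\omega=\int f(u+iy)e^{-i\omega(u+iy)}V(u)\,du . \tag{4}$$
The kernel in (4) has modulus $f(u)e^{y^2/\sigma^2+\omega y}$. This identity holds for every Hamiltonian and every operator.

**Lemma 2.2.** *A site operator $V$ satisfies $\|V^\omega\|_\rho\le Ce^{-\beta|\omega|/4}$ and $\|V^\omega\|\le Ce^{-|\omega|/(4\Delta)}$.*

*Proof.* We have $\Phi_O=(e^{-\beta L/4}O)\rho^{1/2}=\rho^{1/2}(e^{\beta L/4}O)$. The first bound follows from (4) with $y=\pm\beta/4$, choosing the sign so that $\omega y\le0$. For the second, write $V^\omega=e^{yL}(e^{-yL}V)^\omega$ with $y=\pm1/(4\Delta)$ and $\omega y\le0$. Then apply (4) and (2). ∎

### 2.4 The Lanczos basis

Let $W$ be a nonzero site operator. Since $W$ is Hermitian, its spectral measure for $L$ is symmetric about $0$. The Lanczos recursion therefore has no diagonal term:
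$$b_0=\|W\|_\rho,\qquad O_{-1}=0,\qquad O_0=W/b_0,\qquad b_{d+1}O_{d+1}=LO_d-b_dO_{d-1}.$$
Here the $O_d$ are orthonormal and $b_d\ge0$. When some $b_d$ vanishes, the recursion stops and we set all later coefficients to zero. Write $W(t)=b_0\sum_d\varphi_d(t)O_d$, so that
$$\varphi_d'=i(b_d\varphi_{d-1}+b_{d+1}\varphi_{d+1}),\qquad\sum_d|\varphi_d|^2=1 .$$
Define
$$p_t(D)=\sum_{d\ge D}|\varphi_d(t)|^2,\qquad K_W(t)=\sum_dd\,|\varphi_d(t)|^2=\sum_{D\ge1}p_t(D).$$
By (2),
$$b_0b_1\cdots b_d=(O_d,L^dW)_\rho\le d!\,(2\Delta)^d. \tag{5}$$

## 3 Testing the Gibbs state at many sites

This section proves the estimate from which all three theorems follow. It bounds the influence of $O$ in terms of how well $O$ is approximated by operators of small $\|\cdot\|_*$ norm. For $y\ge0$, put
$$\mathcal E_O(y)=\inf_Q\big(\|O-Q\|_\rho+e^{1-y/2}\|Q\|_*\big).$$
Taking $Q=0$ shows that $\mathcal E_O(y)\le\|O\|_\rho$.

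**Proposition 3.1 (Approximation bounds influence).** *Let $m\ge16$, let $\Lambda$ be a set of at most $m$ qubits, and let $V_j$ be a site operator on $j$ for each $j\in\Lambda$. For every $\omega\in\mathbb R$ and every operator $O$,*
$$\sum_{j\in\Lambda}\|[V_j^\omega,O]\|_\rho^2\le Ce^{\beta|\omega|/2}\,\chi(m)\Big(\|O\|_\rho^2+\int_0^m\mathcal E_O(y)^2\,dy\Big),$$
*where $\chi(m)=\operatorname{vol}(C\log m/\log\log m)$.*

For the rest of the section, fix $\omega$ and $m$, and set
$$\eta=m^{-1/2},\qquad M=2\exp\Big(\frac{\beta^2}{16\sigma^2}+\frac{\beta|\omega|}4\Big).$$
Adjoints and norms of linear maps on matrices refer to the Frobenius inner product.

**Lemma 3.2 (Local tests).** *There is an integer $r\le C\log m/\log\log m$ with the following property. For each $j\in\Lambda$ there is a smooth path of operators $A_j(\tau)$, $0\le\tau\le\beta/2$, such that*
$$a_j\Phi:=A_j(0)\Phi-\Phi A_j(\beta/2)\qquad\text{and}\qquad R_j(\tau):=A_j'(\tau)-[H,A_j(\tau)]$$
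*satisfy:*

1. *$A_j(\tau)$ and $R_j(\tau)$ are supported in $B(j,r+1)$, and $\|a_j\|\le1$;*
2. *$\int_0^{\beta/2}\|R_j(\tau)\|\,d\tau\le\eta$;*
3. *$\|M^{-1}\Phi_{[V_j^\omega,O]}-a_j\Phi_O\|_F\le\eta\|O\|_\rho$ for every $O$.*

*Proof.* First consider the nonlocal path $\bar A_j(\tau)=M^{-1}e^{(\tau-\beta/4)L}V_j^\omega$. It satisfies
$$\bar A_j(0)\Phi_O-\Phi_O\bar A_j(\beta/2)=M^{-1}\Phi_{[V_j^\omega,O]}. \tag{6}$$
By (4), $\bar A_j(\tau)=\int g_\tau(u)e^{iuL}V_j\,du$ for a kernel with $|g_\tau(u)|\le f(u)/2$.

Let $H_j$ be the sum of the terms supported inside $B(j,r)$, and let $L_j=[H_j,\cdot]$. Define
$$A_j(\tau)=\int g_\tau(u)e^{iuL_j}V_j\,du .$$
Applying (4) to $H_j$ shows that $A_j'=L_jA_j$, so $R_j=-(L-L_j)A_j$. The operator $A_j(\tau)$ is supported in $B(j,r)$ and has norm at most $1/2$. This proves the first claim.

At most $\mathfrak d\Delta^r$ terms of $H-H_j$ meet $B(j,r)$, and each is at distance at least $r$ from $j$. Fact 2.1 with $e^\mu=\Delta\sqrt r$ gives
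$$\|(L-L_j)e^{iuL_j}V_j\|\le2\mathfrak d\,e^{2\Delta^2\sqrt r\,|u|}\,r^{-r/2}.$$
By Duhamel's formula, $\|e^{iuL}V_j-e^{iuL_j}V_j\|$ is at most $|u|$ times the right-hand side. Since
$$\int f(u)(1+|u|)\,e^{2\Delta^2\sqrt r\,|u|}\,du\le e^{Cr},$$
both $\int\|R_j(\tau)\|\,d\tau$ and $\max_\tau\|\bar A_j(\tau)-A_j(\tau)\|$ are at most $e^{Cr}r^{-r/2}$. This is at most $\eta/2$ once $r$ is a large enough multiple of $\log m/\log\log m$. The second claim follows, and the third follows from (6). ∎

The next lemma is the key step. It uses nothing about correlations in $\rho$.

**Lemma 3.3 (Errors multiply).** *Let $J\subseteq\Lambda$. Suppose that the balls $B(j,r+1)$, $j\in J$, are disjoint from each other and from the support of $Q$. Then*
$$\Big\|\Big(\prod_{j\in J}a_j\Big)\Phi_Q\Big\|_F\le\eta^{|J|}\,\|Q\|.$$

*Proof.* Given mutually commuting operators $X_1,\dots,X_s$ and times $0\le\tau_1\le\dots\le\tau_s\le\beta/2$, define
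$$\mathcal T[X_1,\tau_1;\dots;X_s,\tau_s]=\rho^{\tau_1/\beta}X_1\rho^{(\tau_2-\tau_1)/\beta}X_2\cdots X_s\rho^{1/2-\tau_s/\beta}.$$
If the times are not in increasing order, sort the pairs first. The way ties are broken does not matter, because the $X_i$ commute. Note that $\Phi_Q=\mathcal T[Q,\beta/4]$.

Let $\mathbf X$ be a list of such pairs whose operators are supported outside $B(j,r+1)$. Consider
$$G(\tau)=\mathcal T[A_j(\tau),\tau;\mathbf X].$$
The function $G$ is continuous, including at the times listed in $\mathbf X$, because $A_j(\tau)$ commutes with the operators inserted there. Between these times, differentiating $A_j(\tau)$ and the two neighboring powers of $\rho$ gives $G'(\tau)=\mathcal T[R_j(\tau),\tau;\mathbf X]$. Therefore
$$a_j\mathcal T[\mathbf X]=G(0)-G(\beta/2)=-\int_0^{\beta/2}\mathcal T[R_j(\tau),\tau;\mathbf X]\,d\tau .$$

Apply this identity to each $j\in J$ in turn. The operators inserted earlier are supported outside the current ball, so the identity remains valid at every step. We obtain
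$$\Big(\prod_{j\in J}a_j\Big)\Phi_Q=(-1)^{|J|}\int_{[0,\beta/2]^J}\mathcal T\big[(R_j(\tau_j),\tau_j)_{j\in J};\,Q,\beta/4\big]\,d\tau .$$
By (1), the integrand has Frobenius norm at most $\|Q\|\prod_j\|R_j(\tau_j)\|$. Now use Lemma 3.2(2). ∎

**Lemma 3.4 (Exponential tail).** *Let $\Lambda'\subseteq\Lambda$ be such that the balls $B(j,r+1)$, $j\in\Lambda'$, are disjoint. Put $\mathcal N=\sum_{j\in\Lambda'}a_j^\dagger a_j$. Then every operator $Q$ satisfies $\|e^{\mathcal N/2}\Phi_Q\|_F\le e\|Q\|_*$.*

*Proof.* For distinct $j\in\Lambda'$, the maps $a_j$ and their adjoints multiply by operators on disjoint balls, so maps with different indices commute. In particular, the maps $N_j=a_j^\dagger a_j$ commute, and $0\le N_j\le1$.

Suppose first that $Q$ is supported on $u$ qubits. At most $u$ of the balls meet its support. Let $\Lambda''$ index the remaining balls. Since $e^x\le1+2x$ on $[0,1]$,
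$$e^{\mathcal N}\le e^u\prod_{j\in\Lambda''}(1+2N_j).$$
Expanding the product and applying Lemma 3.3,
$$\|e^{\mathcal N/2}\Phi_Q\|_F^2\le e^u\sum_{J\subseteq\Lambda''}2^{|J|}\Big\|\Big(\prod_{j\in J}a_j\Big)\Phi_Q\Big\|_F^2\le e^u(1+2\eta^2)^m\|Q\|^2\le e^{u+2}\|Q\|^2 .$$
For general $Q$, apply this to each piece of a decomposition and use the triangle inequality. ∎

*Proof of Proposition 3.1.* By Lemma 3.2(3) and $m\eta^2=1$,
$$\sum_{j\in\Lambda}\|[V_j^\omega,O]\|_\rho^2\le2M^2\Big(\|O\|_\rho^2+\sum_{j\in\Lambda}\|a_j\Phi_O\|_F^2\Big).$$
Color $\Lambda$ greedily with at most $\operatorname{vol}(2r+2)$ colors, so that the balls $B(j,r+1)$ within each color class are disjoint.

Fix a class $\Lambda'$. Let $\mathcal N$ be as in Lemma 3.4, and let $\Pi_y$ be its spectral projector onto $(y,\infty)$. For every $Q$,
$$\|\Pi_y\Phi_O\|_F\le\|O-Q\|_\rho+e^{-y/2}\|e^{\mathcal N/2}\Phi_Q\|_F\le\|O-Q\|_\rho+e^{1-y/2}\|Q\|_* .$$
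Since $0\le\mathcal N\le m$, it follows that
$$\sum_{j\in\Lambda'}\|a_j\Phi_O\|_F^2=\int_0^m\|\Pi_y\Phi_O\|_F^2\,dy\le\int_0^m\mathcal E_O(y)^2\,dy .$$
Sum over the color classes and use $M^2\le Ce^{\beta|\omega|/2}$. ∎

## 4 A proof of the Bernstein–Markov inequality (Theorem 1.5)

We first show that an operator of low degree cannot be too small in the Gibbs state.

**Lemma 4.1.** *Let $n\ge2$. If $O$ has degree at most $d$, then $\|O\|_*\le n^{Cd}\|O\|_\rho$.*

*Proof.* Let $p=\max(2,2\beta\Delta)$, and define $\|X\|_{p,\rho}=\|\rho^{1/(2p)}X\rho^{1/(2p)}\|_p$, where $\|\cdot\|_p$ is the Schatten norm. We use the three-lines theorem for Schatten norms [Bei13]. Applied to $z\mapsto\rho^{z/4}X\rho^{z/4}$ on $0\le\operatorname{Re}z\le1$, it gives
$$\|X\|_{p,\rho}\le\|X\|_\rho^{2/p}\,\|X\|^{1-2/p}. \tag{7}$$
We have $\beta/(2p)\le1/(4\Delta)$. So by (2), multiplying $X$ on either side by a single-qubit Pauli increases $\|X\|_{p,\rho}$ by a factor of at most $2$.

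Write $O=\sum_Pc_PP$ in the Pauli basis. We extract one coefficient in three steps.

First, let $\mathcal D_jX=X-\frac14\sum_P PXP$, where $P$ ranges over the four Paulis on qubit $j$. This map increases $\|\cdot\|_{p,\rho}$ by a factor of at most $5$. For a set $T$ of qubits, $\mathcal D_TO=(\prod_{j\in T}\mathcal D_j)O$ consists of the strings whose support contains $T$.

Second, the part of $O$ with support exactly $U$ is
$$O_U=\sum_{T\supseteq U,\ |T|\le d}(-1)^{|T\setminus U|}\,\mathcal D_TO .$$
This sum has at most $(n+1)^d$ terms.

Third, let $P$ have support $U$. Then $c_PP$ is the average of $\pm P'O_UP'$ over all Pauli strings $P'$ on $U$, with sign $+$ exactly when $P'$ commutes with $P$. This step costs a factor of at most $4^d$.

Also, $1=\|P\cdot P\|_{p,\rho}\le2^d\|P\|_{p,\rho}$. Together these bounds give $|c_P|\le(40(n+1))^d\|O\|_{p,\rho}$. There are at most $(3n+1)^d$ strings of weight at most $d$, so by (7),
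$$\|O\|_*\le(Cn^2)^d\,\|O\|_{p,\rho}\le(Cn^2)^d\,\|O\|_\rho^{2/p}\,\|O\|_*^{1-2/p}.$$
Rearranging proves the lemma. ∎

*Proof of Theorem 1.5.* We may assume $O\ne0$. Taking $Q=0$ or $Q=O$ in the definition of $\mathcal E_O$ gives
$$\int_0^\infty\mathcal E_O(y)^2\,dy\le\int_0^\infty\min\big(\|O\|_\rho^2,\;e^{2-y}\|O\|_*^2\big)\,dy=\Big(3+2\log\frac{\|O\|_*}{\|O\|_\rho}\Big)\|O\|_\rho^2 .$$
By Lemma 4.1, this is at most $Cd\log n\,\|O\|_\rho^2$. Apply Proposition 3.1 to all the qubits, with $m=n$ and $\omega=0$. The factor $C\chi(n)\log n$ is at most $n^{C/\log\log n}$ in general, and at most $C(\log n)^{q+1}$ in growth dimension $q$. ∎

## 5 Polynomial approximations of time evolution

Lemma 4.1 loses a factor that depends on $n$. For $W(t)$ we avoid this loss by working directly in the Lanczos basis. Small Lanczos coefficients can make the basis vectors large in $\|\cdot\|_*$, but they also keep $W(t)$ from reaching those vectors.

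**Lemma 5.1 (Truncating the Lanczos expansion).** *Let $W$ be a nonzero site operator, let $0<\theta<1$, and let $D\ge1$ be an integer. There are operators $Q_t$, depending continuously on $t\in\mathbb R$, such that*
$$\|Q_t\|_*\le(CD/\theta)^{2D}\qquad\text{and}\qquad\|W(t)-Q_t\|_\rho\le p_t(D)^{1/2}+\theta(1+|t|).$$

*Proof.* Let $D_*$ be the least $d\ge0$ with $b_d<\theta$, and set
$$Q_t=b_0\sum_{d<\min(D,D_*)}\varphi_d(t)O_d .$$

If $D_*=0$, then $Q_t=0$ and $\|W(t)\|_\rho<\theta$. Otherwise, replace $b_{D_*}$ by zero in the tridiagonal generator. This changes the generator by less than $\theta$ in norm, and the modified evolution never reaches index $D_*$. Duhamel's formula gives $p_t(D_*)^{1/2}\le\theta|t|$. Since $b_0\le1$, the error bound follows.

For $d<D_*$, the Lanczos recursion writes $O_d$ as a sum of pieces on at most $k(d+1)$ qubits each. By Section 2.2, their norms total at most $w_d$, where
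$$w_0=\theta^{-1},\qquad w_{d+1}=\frac{2\Delta(d+1)+b_d}{\theta}\,w_d\le\frac{4\Delta(d+1)\,b_d}{\theta^2}\,w_d .$$
Here we used $b_d\ge\theta$ and the fact that $w_d$ is nondecreasing. By (5),
$$w_d\le\theta^{-1}(8\Delta^2\theta^{-2})^d\,(d!)^2 .$$
Finally, $|b_0\varphi_d|\le1$, so $\|Q_t\|_*\le De^{kD/2}(8\Delta^2D^2\theta^{-2})^D\le(CD/\theta)^{2D}$. ∎

**Lemma 5.2 (Tail of the Krylov distribution).** *Suppose that $b_d\le\alpha d+\gamma$ for $1\le d\le D$, where $\alpha>0$ and $\gamma\ge0$. Then for all real $t$,*
$$p_t(D)\le\exp\Big(1+\frac\gamma\alpha-\frac D2e^{-2\alpha|t|}\Big).$$

*Proof.* The argument is the same for both signs of $t$, so take $t\ge0$. Let $\kappa(t)$ solve $\kappa'=-4\alpha\sinh(\kappa/2)$ with $\kappa(0)=1$. Then $\tanh(\kappa/4)=\tanh(1/4)e^{-2\alpha t}$, so $\kappa(t)\ge e^{-2\alpha t}/2$.

Put $\bar d=\min(d,D)$, $z_d=e^{\kappa\bar d}|\varphi_d|^2$, and $Z=\sum_dz_d$. The weights of $d-1$ and $d$ differ only when $d\le D$. The equation for $\varphi$ therefore gives
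$$\begin{aligned}
Z'&\le\kappa'\sum_d\bar d\,z_d+4\sinh(\kappa/2)\sum_{d=1}^Db_d\sqrt{z_dz_{d-1}}\\
&\le\kappa'\sum_d\bar d\,z_d+4\sinh(\kappa/2)\sum_d(\alpha\bar d+\alpha+\gamma)\,z_d\\
&=-(1+\gamma/\alpha)\,\kappa'Z .
\end{aligned}$$
Since $Z(0)=1$, we get $Z(t)\le e^{1+\gamma/\alpha}$. The claim follows from $p_t(D)\le e^{-\kappa(t)D}Z(t)$. ∎

## 6 A proof that Krylov complexity bounds size (Theorem 1.4)

Let $W$ act on qubit $i$. Integrating (3) against $f$ shows that there is an integer $R\le Ct$ with
$$\sum_{j\notin B(i,R)}\|[W(t),\widetilde V_j]\|\le1 .$$
So the qubits outside $\Lambda=B(i,R)$ contribute at most $1$ to the size.

Set $m=16+t+\operatorname{vol}(R)$ and $\theta=m^{-2}$, so that $\theta(1+t)\le1/m$. For $1\le D\le m$, the approximation in Lemma 5.1 satisfies $\log\|Q_t\|_*\le Dh/4$, where $h=C\log m$ and $h\ge1$.

Let $y\le m$ lie in $[Dh,(D+1)h)$ for some integer $D\ge1$. Using this approximation in the definition of $\mathcal E$ gives
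$$\mathcal E_{W(t)}(y)\le p_t(D)^{1/2}+m^{-1}+e^{1-y/4}.$$
For $y<h$ we use $\mathcal E_{W(t)}(y)\le1$. Therefore
$$\int_0^m\mathcal E_{W(t)}(y)^2\,dy\le h+3h\sum_{D\ge1}p_t(D)+\frac3m+6e^2\le C\log m\,\big(1+K_W(t)\big).$$

Proposition 3.1 with $\omega=0$ now bounds the size by $C\chi(m)\log m\,(1+K_W(t))$. In general $\log m\le Ct$, so the prefactor is at most $e^{Ct/\log t}$. In growth dimension $q$ we have $\log m\le C\log t$, so the prefactor is at most $C(\log t)^{q+1}$. ∎

## 7 A proof of the Lyapunov bound (Theorem 1.2)

In this section $\sigma=1$. Site operators equal to zero contribute nothing and are ignored.

**Discarding distant pairs and high frequencies.** By (3), there is an integer $R\le Ct$ such that pairs $(i,j)$ at distance greater than $R$ contribute at most $1$ to $S(t)$. Call the other pairs *near*. Set $m=16+\Delta^R$. Then $\log m\le Ct$, and each qubit has at most $m$ near partners.

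By Lemma 2.2, there is $F$ with $1\le F\le Ct$ such that every site operator $V$ satisfies
$$\Big\|V-\frac1{2\sqrt\pi}\int_{-F}^FV^\omega\,d\omega\Big\|\le\frac1m .$$
Truncating both $W_i$ and $V_j$ in this way changes each commutator by at most $6/m$ in norm. By Minkowski's inequality,
$$S(t)\le C+CF^4\max_{|\nu|,|\omega|\le F}\ \frac1n\sum_{(i,j)\text{ near}}\|[W_i^\nu(t),V_j^\omega]\|_\rho^2 . \tag{8}$$

**Approximating one frequency component.** Let $W$ be any of the $W_i$ or $V_i$, let $|\nu|\le F$, and let $O=W^\nu(t')$ with $t'=\pm t$. We claim that
$$\|O\|_\rho^2+\int_0^m\mathcal E_O(y)^2\,dy\le e^{-\beta|\nu|/2}\,e^{2\alpha t+C\sqrt t}. \tag{9}$$

To prove this, set
$$\delta=\frac{e^{-\beta F/4}}m,\qquad T=\sqrt{\log(1/\delta)},\qquad\theta=\frac\delta{1+t+T},$$
$$D=\Big\lceil2e^{2\alpha(t+T)}\Big(1+\frac\gamma\alpha+2\log\frac1\delta\Big)\Big\rceil .$$
Then $\log(1/\delta)\le Ct$, $T\le C\sqrt t$, and $D\le e^{2\alpha t+C\sqrt t}$. In particular, the hypothesis of the theorem covers $b_1,\dots,b_D$ when its constant is large enough.

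Lemma 5.2 gives $p_u(D)\le\delta^2$ for $|u|\le t+T$. At these times, the operators $Q_u$ of Lemma 5.1 satisfy $\|W(u)-Q_u\|_\rho\le2\delta$. Define
$$Q=\int_{-T}^Tf(u)e^{-i\nu u}\,Q_{t'+u}\,du .$$
The Gaussian $f$ has mass at most $e^{-T^2}=\delta$ outside $[-T,T]$. Hence
$$\|O-Q\|_\rho\le3\delta,\qquad\|Q\|_*\le(CD/\theta)^{2D}.$$
It follows that $\mathcal E_O(y)\le4\delta$ for all $y\ge y_*$, where
$$y_*=2+4D\log(CD/\theta)+2\log(1/\delta)\le e^{2\alpha t+C\sqrt t}.$$
For smaller $y$ we use $\mathcal E_O(y)\le\|O\|_\rho$. So the left side of (9) is at most
$$(1+y_*)\|O\|_\rho^2+16m\delta^2 .$$
Lemma 2.2 gives $\|O\|_\rho^2\le Ce^{-\beta|\nu|/2}$. Also $m\delta^2\le e^{-\beta F/2}\le e^{-\beta|\nu|/2}$. This proves (9).

**Using the lower frequency as the probe.** Suppose that $|\omega|\le|\nu|$. Fix $i$, and apply Proposition 3.1 with $O=W_i^\nu(t)$ and $\Lambda=B(i,R)$. By (9),
$$\sum_{j\in B(i,R)}\|[W_i^\nu(t),V_j^\omega]\|_\rho^2\le C\chi(m)\,e^{\beta(|\omega|-|\nu|)/2}\,e^{2\alpha t+C\sqrt t}\le C\chi(m)\,e^{2\alpha t+C\sqrt t}.$$

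Suppose instead that $|\nu|<|\omega|$. Since $\rho$ commutes with $H$,
$$\|[W_i^\nu(t),V_j^\omega]\|_\rho=\|[W_i^\nu,V_j^\omega(-t)]\|_\rho .$$
Fix $j$, and apply the same argument to $O=V_j^\omega(-t)$, with the operators $W_i^\nu$, $i\in B(j,R)$, as probes. This gives the same bound on the sum over $i$.

In both cases, the average in (8) is at most $C\chi(m)e^{2\alpha t+C\sqrt t}$. Since $\chi(m)\le e^{Ct/\log t}$ and $F\le Ct$, we conclude that $S(t)\le\exp(2\alpha t+Ct/\log t)$. ∎

*Proof of Corollary 1.3.* We may assume that $\alpha$ is finite. Fix a slope $a>\alpha$ and a corresponding $\gamma\ge0$. For each $t\ge2$, the hypothesis of Theorem 1.2 involves finitely many indices $d$, so it holds with slope $a$ for all large $n$. Hence $\limsup_nS(t)\le\exp(2at+Ct/\log t)$, which gives $\lambda_L\le2a$. Let $a$ decrease to $\alpha$. ∎
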